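# Every Permutation Symmetry Is Statistically a Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetry is built into a model so that it learns from fewer examples, but the general formulas for this saving hold in a fixed dimension as the error tends to zero. We determine the saving for every permutation group, in every dimension and at every sample size. Each permutation group $G$ contains an iterated wreath product $T$ that describes nested sets and tuples. For Lipschitz targets, the minimax errors under $G$ and under $T$ agree up to a factor independent of the group, the dimension and the sample size. The sample complexity is read off the hierarchy by three rules: a coordinate contributes $1/\varepsilon$, a tuple multiplies the contributions of its entries, and a set of $m$ elements turns a contribution $A$ into $(1+A/m)^m$. It follows that a family of symmetries removes the curse of dimensionality exactly when it contains hierarchies of bounded length.

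## 1 Introduction

The usual argument for equivariant models is sample efficiency. Wang, Albooyeh and Ravanbakhsh [1] identified the wreath product as the symmetry of nested data and described its equivariant layers. By comparing group orders and parameter counts, they argued that it is a stronger inductive bias than the direct product. This leaves two questions. How much data does a hierarchy save? Can some other symmetry save data in a way that no hierarchy can?

Parameter counts do not settle either question. Consider a $P\times P$ array. Read as an image, its equivariant layer has $P^2$ parameters, and read as a sequence of sequences it has $2P-1$. As an exchangeable matrix it has four, and as a set of sets it has three. Now count how many inputs can be told apart at accuracy $\varepsilon$, up to symmetry. In the first three cases the answer is $(\Theta(1/\varepsilon))^{P^2}$, as it is with no symmetry. In the fourth it is at most $\exp\exp(O(1/\varepsilon))$, however large $P$ is.

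We show that this contrast is a general law. Every permutation group contains a hierarchy of sets that accounts for its entire worst-case statistical benefit, up to a constant factor in the error. The rest of the group may be enormous, but discarding it costs only that factor. The constant does not grow with the depth of the hierarchy.

Section 2 reviews earlier work and Section 3 fixes the definitions. Section 4 gives the main theorem, examples, and an encoding that attains the bound by pooling. Section 5 applies it to learning. The longer proofs are in the appendices.

## 2 Related Works

Equivariant layers are known for sets [2], exchangeable matrices [3], sets of symmetric elements [4] and hierarchies [1]. Their statistical benefit has mostly been studied through the volume of the orbit space. Sannai et al. [5] bound its covering number by a multiple of $\varepsilon^{-n}/|G|$ for small $\varepsilon$. Related gains appear in kernel regression [6, 7] and in the estimation of divergences [8], and Siegel et al. [9] give approximation rates. The volume formula applies only when $\varepsilon$ is small in terms of the group. For $S_n$ it is less than one until $\varepsilon$ is of order $1/n$. High-dimensional results cover particular families, such as translations [10] and sets and graphs of growing size [11, 12].

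Nested sets form iterated Wasserstein spaces, which Vershik calls the tower of measures [13]. The size of a Wasserstein space is studied in [14], and the entropy of orbits of tree automorphism groups in [15]. Our upper bound uses multiscale transport in the style of Dudley [16]. Our lower bound uses an exponential moment related to maximum diversity [17].

There is also a qualitative analogue for infinite groups. Among stable $\omega$-categorical structures, slow orbit growth forces a nested form [18, 19, 20].

**Relation to Duyan, Halasi and Maróti [21].** The closest group-theoretic work shows that a transitive group of degree $n$ has distinguishing number between $|G|^{1/n}$ and $48|G|^{1/n}$. Following Burness and Seress [22], it weighs each alternating factor against the number of blocks on which that factor acts diagonally. We use the same accounting. The order of a group does not determine its covering numbers, however. We therefore have to realize the large alternating factors as nested subgroups, control how the rest of the group acts on them, and do so across several orbits.

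## 3 Preliminaries

### 3.1 Group Action and Orbit Distance

Let $G$ be a group of permutations of a set $\Omega$ of size $n$. It acts on $X=[0,1]^\Omega$ by permuting coordinates. We do not assume transitivity, so multiple channels and different kinds of features are allowed. Fix $1\le p<\infty$ and put

$$
d(x,x')=\max_{O}\Big(\frac1{|O|}\sum_{i\in O}|x_i-x'_i|^p\Big)^{1/p},
$$

where $O$ ranges over the orbits of $G$. For a transitive group this is the normalized $\ell^p$ distance. In general $X$ has diameter one, and mean pooling over any orbit is 1-Lipschitz.

For $H\le G$, let $d_H(x,x')=\min_{h\in H}d(hx,x')$. The *covering number* $\mathcal N_H(\varepsilon)$ is the least number of sets of $d_H$-diameter at most $\varepsilon$ that cover $X$.

### 3.2 Hierarchies

A *shape* is either a single coordinate $\bullet$ or an expression $\mathrm{Set}_m(\tau_1,\dots,\tau_w)$. The latter describes $m$ exchangeable *rows*, each a tuple of entries with shapes $\tau_1,\dots,\tau_w$. A *hierarchy* is a tuple of shapes. Its *length* is the number of symbols $\bullet$ and $\mathrm{Set}$ in it, which does not depend on the set sizes $m$.

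To each shape we attach a permutation group, a function and an integer. For a coordinate, $T_\bullet=1$, $\Phi_\bullet(t)=t$ and $\sigma(\bullet)=1$. For $\tau=\mathrm{Set}_m(\tau_1,\dots,\tau_w)$,

$$
T_\tau=(T_{\tau_1}\oplus\dots\oplus T_{\tau_w})\wr A_m,\qquad
\Phi_\tau=\Big(1+\frac1m\prod_i\Phi_{\tau_i}\Big)^m,\qquad
\sigma(\tau)=10w\sum_i\sigma(\tau_i).
$$

Here $\oplus$ is the direct product acting on the disjoint union, $A_m$ is the alternating group, and the wreath product has its imprimitive action. For a hierarchy, $T$ is the $\oplus$ of the groups of its shapes and $\Phi$ is the product of their functions.

A shape or hierarchy is *wide* if $m\ge200w^3$ for every set in it. The next claim lets us pay for losses high in a hierarchy with very small changes of scale.

**Claim 1.** *If $\tau$ is wide, $t\ge200$ and $\lambda\ge1$, then $\Phi_\tau(t)\ge t$ and $\Phi_\tau(\lambda t)\ge\lambda^{\sigma(\tau)^2}\Phi_\tau(t)$.*

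*Proof.* Use induction, and put $A=\prod_i\Phi_{\tau_i}(t)$. Then $\Phi_\tau\ge1+A\ge t$ and $A\ge200^w\ge200w^3$. By the Cauchy–Schwarz inequality,

$$
\frac{d\log\Phi_\tau}{d\log t}=\frac{Am}{A+m}\,\frac{d\log A}{d\log t}\ge100w^3\sum_i\sigma(\tau_i)^2\ge\sigma(\tau)^2.\qquad\square
$$

## 4 The Hierarchy Inside a Permutation Group

### 4.1 Covering Numbers for All Groups

> **Theorem 4.1.** There are an absolute constant $c>0$ and constants $C_p$, depending only on $p$, with the following property. For every permutation group $G$, the set $\Omega$ can be arranged into a wide hierarchy, independent of $p$ and $\varepsilon$, whose group $T$ is a subgroup of $G$ and whose function $\Phi$ satisfies
> $$\Phi(c/\varepsilon)\le\mathcal N_G(\varepsilon)\le\mathcal N_T(\varepsilon)\le\Phi(C_p/\varepsilon)\qquad(0<\varepsilon\le c/400).$$
> Moreover, $\mathcal N_T(C_p\varepsilon/c)\le\mathcal N_G(\varepsilon)\le\mathcal N_T(\varepsilon)$ for every $\varepsilon>0$.

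Appendix A contains the proof, which does not use the classification of finite simple groups. The constants are large and we have not optimized them.

The rule $A\mapsto(1+A/m)^m$ has two regimes. When $A\gg m$, the rows can all be distinct, and the rule gives the volume formula $A^m/m!$ up to a constant factor in $A$. When $A\ll m$, only the histogram of the rows matters, and the rule behaves like $e^A$. Different levels of one hierarchy can be in different regimes.

### 4.2 Product and Nested Structures

The construction of Appendix A.1 gives the following functions. Here $\times$ denotes the action on a Cartesian product, and $\mathbb Z_P$ is the cyclic group.

**Example 1 (Sequences, Images and Graphs).** For $\mathbb Z_P\times\mathbb Z_Q$, for $\mathbb Z_Q\wr\mathbb Z_P$, and for every solvable group, the hierarchy has no sets and $\Phi(t)=t^n$. The same holds for $S_P$ acting on the edges of a complete graph.

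**Example 2 (Exchangeable Matrices).** For $S_P\times S_Q$ with $P\ge200Q^3$, we get $\Phi(t)=(1+t^Q/P)^P$. The matrix is a set of tuples, and the symmetry of its shorter side makes no contribution. For $Q\le P<200Q^3$, we get $\Phi(t)=t^{PQ}$.

**Example 3 (Sets of Sets).** For $S_Q\wr S_P$ with $P,Q\ge200$,

$$
\Phi(t)=\Big(1+\frac{(1+t/Q)^Q}{P}\Big)^P\le e^{e^t}.
$$

**Example 4 (Voxelized Point Clouds).** Take the model of [1], with a periodic grid of $V$ voxels, $Q$ points per voxel and $k$ features per point. If $Q\ge200k^3$, then $\Phi(t)=(1+t^k/Q)^{QV}\le\exp(Vt^k)$. This bound does not grow with the number of points.

### 4.3 Efficient Encoding

Computing $d_G$ includes graph matching as a special case. The upper bound in Theorem 4.1 can nevertheless be attained without any search over $G$.

> **Claim 2.** Let $T\le G$ be the group of a wide hierarchy, and let $0<\varepsilon\le1$. There are Borel maps $x\mapsto\mathrm{code}(x)$ and $x\mapsto g_x\in T$ such that the code takes at most $\Phi(C_p/\varepsilon)$ values and
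> $$\mathrm{code}(x)=\mathrm{code}(x')\ \Longrightarrow\ d(g_xx,g_{x'}x')\le\varepsilon .$$

The code is computed from the leaves upward. Coordinates are rounded and tuples are concatenated. Each set pools the codes of its rows into a rounded histogram and keeps one parity bit. The alignment $g_x$ is found by sorting.

The parity bit is all that separates $T$ from the nested sets of [1], where each $A_m$ is replaced by $S_m$. The two groups have the same orbits on pairs, and hence the same equivariant linear layers. Alternating groups are needed for $T$ to be a subgroup of $G$, as $G=A_n$ shows.

## 5 Application: Sample Complexity

Let $G$ act orthogonally on a Euclidean output space that has a fixed unit vector. This covers invariant scalar outputs and per-coordinate outputs, as in segmentation. A learner receives $M$ independent copies of a pair $(x,y)$ with $\|y\|\le1$. The law of $x$ is arbitrary, and $\mathbb E[y\mid x]=F(x)$ for a function $F$ that is 1-Lipschitz with respect to $d$.

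For $H\le G$, let $M_H(\varepsilon)$ be the least $M$ for which some estimator achieves $\mathbb E\|\hat F(x)-F(x)\|^2\le\varepsilon^2$ whenever $F$ is $H$-equivariant. The expectation is over the sample and a fresh input.

> **Corollary 5.1.** There are an absolute constant $c'>0$ and constants $C'_p$ such that, with $T$ and $\Phi$ as in Theorem 4.1,
> $$\varepsilon^{-2}\Phi(c'/\varepsilon)\le M_G(\varepsilon)\le M_T(\varepsilon)\le\varepsilon^{-2}\Phi(C'_p/\varepsilon)\qquad(0<\varepsilon\le c'/400).$$
> Moreover, $M_T(C'_p\varepsilon/c')\le M_G(\varepsilon)$ for every $\varepsilon>0$.

At every sample size, then, a learner who knows only the hierarchy is within a constant factor of the minimax error for the whole group. We can also list the possible dimension-free behaviors. Write $\exp^{(k)}$ for the $k$-fold exponential.

> **Corollary 5.2.** A sequence of permutation groups $G_j$ satisfies $\sup_jM_{G_j}(\varepsilon)<\infty$ for every $\varepsilon>0$ if and only if the $G_j$ contain groups of hierarchies of bounded length.
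>
> Suppose this holds and the degrees tend to infinity. Then there are a subsequence, integers $k,r\ge1$ and constants $a,b>0$ such that, for each small $\varepsilon$ and all large $j$ in the subsequence,
> $$\exp^{(k)}(a\varepsilon^{-r})\le M_{G_j}(\varepsilon)\le\exp^{(k)}(b\varepsilon^{-r}).$$

The height $k$ is the nesting depth of the sets whose sizes diverge. Both corollaries are proved in Appendix B.

## Conclusion

Hierarchies were introduced as one more class of structures for equivariant models. For worst-case Lipschitz learning they represent all permutation symmetries. Each group contains a hierarchy with the same minimax error up to a constant factor, and one recursion computes that error.

## Broader Impact

These results are theoretical and may help in judging which symmetries to encode. They concern the worst input distribution and the worst Lipschitz target, and a constant factor in error can correspond to a large factor in sample size. They do not imply that symmetries such as translation are unhelpful on structured data.

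## Appendix A. Proof of Theorem 4.1

### A.1 Finding the Hierarchy

We use three classical facts.

- **(F1)** A primitive group of degree $m$ that does not contain $A_m$ has order less than $4^m$ [23].
- **(F2)** If a subgroup of a finite product of nonabelian simple groups projects onto every factor, then it is a direct product of full diagonal subgroups, called *strips*, on disjoint sets of factors [24, p. 328].
- **(F3)** For $m\ge7$ we have $\mathrm{Aut}(A_m)=S_m$. Hence all faithful actions of $A_m$ on $m$ points are equivalent.

For $B\subseteq\Omega$, let $G^B$ be the group induced on $B$ by its setwise stabilizer. Let $R_B$ consist of the elements of $G$ that fix every point outside $B$. We regard $R_B$ as a normal subgroup of $G^B$ and put $\iota(B)=|G^B:R_B|$.

**Claim 3.** *Let $\mathcal B$ be a $G$-invariant partition of $\Omega$. Call its parts atoms, and use a bar for the group induced on atoms. One of the following holds.*

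**(a)** $|\bar G|\le\prod_{B\in\mathcal B}(8\iota(B))^8$.

**(b)** *There is a set $S\subseteq\Omega$ whose translates are pairwise equal or disjoint, with an identification $S=[m]\times U$ in which each row $\{a\}\times U$ is a union of atoms. Write the first row as $U=B_1\cup\dots\cup B_w$. Then $m\ge200w^3$, and there is $D\le G^U$ such that:*

1. *for each $\pi\in A_m$, the rigid permutation $(a,y)\mapsto(\pi a,y)$ lies in $R_S$;*
2. *each element of $G^S$ has the form $(a,y)\mapsto(\pi a,e_ay)$, where $\pi\in S_m$ and the $e_a\in G^U$ lie in one coset $De$;*
3. $|\bar D|\le\prod_{i=1}^w(8\iota(B_i))^9$;
4. $\iota(S)\le2\big(w!\prod_{i=1}^w\iota(B_i)\big)^3$.

*Proof.*

**Part 1: Layers.** Let $O$ be an orbit of $G$ on atoms. Write $|O|$ for its number of atoms and $\iota_O$ for their common index. Choose an unrefinable chain of invariant partitions $O=\mathcal P_0<\dots<\mathcal P_r$ of $\bigcup O$, ending with a single block. A block of $\mathcal P_i$ contains at least $2^i$ atoms.

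Let $K_{O,i}$ be the kernel of $G$ on $\mathcal P_i$. Let $K_{O,-1}$ consist of those elements of $K_{O,0}$ that act on every $B\in O$ as an element of $R_B$. We obtain normal subgroups

$$
K_{O,-1}\le K_{O,0}\le\dots\le K_{O,r}=G .
$$

Call $L=K_{O,i+1}/K_{O,i}$ *layer $i$* of $O$. Layer $-1$ has order at most $\iota_O^{|O|}$.

For $i\ge0$, the stabilizer of a block of $\mathcal P_{i+1}$ acts primitively on the $m$ blocks of $\mathcal P_i$ inside it. Call the layer *alternating* if $L\ne1$, $m\ge7$, and this primitive group contains $A_m$. By (F1), and since $m!\le4^m$ for $m\le6$, every other layer with $i\ge0$ has order at most $4^{|O|/2^i}$. Layer $-1$ counts as non-alternating.

Suppose $L$ is alternating. On each block of $\mathcal P_{i+1}$ it induces a nontrivial normal subgroup of $A_m$ or $S_m$. By (F2), its derived subgroup $L'$ is a product of $\nu$ strips isomorphic to $A_m$. The group $G$ permutes them transitively, so $L'$ is a chief factor of $G$. Each strip covers $mw_O$ atoms, where

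$$
w_O\ge2^i,\qquad |O|=\nu mw_O .
$$

The group $L$ normalizes each strip, and only its identity centralizes all of them. Thus $|L/L'|\le2^\nu$ by (F3), and every nontrivial $G$-invariant subgroup of $L$ contains $L'$.

**Part 2: Types.** One alternating factor may act on several orbits, so we need a way to recognize it. A *type* is the centralizer $Z$ in $G$ of a nonabelian chief factor. That factor embeds in $G/Z$ as a minimal normal subgroup $\Sigma_Z$ with trivial centralizer. Hence every nontrivial normal subgroup of $G/Z$ contains $\Sigma_Z$. Since $\Sigma_Z$ is perfect, taking commutators gives

$$
N_1,N_2\trianglelefteq G,\quad N_1,N_2\not\le Z\quad\Longrightarrow\quad N_1\cap N_2\not\le Z. \tag{1}
$$

For normal subgroups $N\le N'$, say that $Z$ *occurs* in $N'/N$ if $N\le Z$ and $N'\not\le Z$. A type occurs in at most one factor of a normal series. If it occurs in a chief factor, that factor embeds in $G/Z$ and so is $G$-isomorphic to $\Sigma_Z$. Two consequences follow. The product of $|\Sigma_Z|$ over the types occurring in a layer $L$ is at most $|L|$. Also, the only type occurring in an alternating layer is that of $L'$.

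Call $Z$ *natural* if it occurs in some layer and every layer in which it occurs is alternating. These layers share the values $m$ and $\nu$, because $\Sigma_Z\cong A_m^\nu$. Put $v=\sum_Ow_O\iota_O$, summed over these layers. A natural type is *heavy* if $m\ge200v^3$.

**Part 3: Groups without heavy types are small.** Let $J\trianglelefteq G$, and let $\mathcal O$ be a set of orbits on atoms such that $J\le K_{O,-1}$ for all $O\notin\mathcal O$. Suppose no heavy type occurs in $J=J/1$. We show that

$$
|\bar J|\le\prod_{O\in\mathcal O}(8\iota_O)^{8|O|}. \tag{2}
$$

Intersect $J$ successively with the groups $K_{O,i}$, taking the orbits of $\mathcal O$ one at a time and decreasing $i$. This gives a normal series whose last term fixes every atom. Its factors embed as $G$-invariant subgroups of distinct layers. Therefore

$$
|\bar J|\le\prod_{L\text{ non-alternating}}|L|\ \prod_{L\text{ alternating}}|L/L'|\ \prod_Z|\Sigma_Z| .
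$$

Here $L$ runs over the layers of $\mathcal O$, and $Z$ runs once over each type that occurs both in $J$ and in an alternating layer. Such a type cannot occur in a layer of an orbit $O\notin\mathcal O$, since $J\le K_{O,-1}$.

Each of these types that is not natural also occurs in a non-alternating layer. Together they therefore contribute at most a second copy of the first product. A natural one has $m<200v^3\le\prod_O(6w_O\iota_O)^3$, so

$$
|\Sigma_Z|\le m^{m\nu}\le\prod_O(6w_O\iota_O)^{3|O|/w_O}.
$$

Charge each factor on the right to the corresponding layer. The function $u\mapsto\log(6u\iota_O)/u$ decreases for $u\ge1$, and $w_O\ge2^i$. Hence layer $i\ge0$, whether alternating or not, contributes at most $(8\cdot2^i\iota_O)^{3|O|/2^i}$ in total. Layer $-1$ contributes at most $\iota_O^{2|O|}$. Since $\sum_{i\ge0}2^{-i}=\sum_{i\ge0}i2^{-i}=2$, the product over the layers of $O$ is at most $(2^{24}\iota_O^8)^{|O|}$. This proves (2).

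If there is no heavy type, then (2) with $J=G$ gives (a).

**Part 4: Rows.** Otherwise, consider a heavy type $Z$. Let $\mathcal O$ be the set of orbits in whose layers it occurs, and let $i(O)$ be the layer. Choose $Z$ to minimize $\sum_{O\in\mathcal O}(i(O)+1)$. For $O\in\mathcal O$, call the blocks of $\mathcal P_{i(O)}$ *cells* and those of $\mathcal P_{i(O)+1}$ *columns*.

Let $K$ be the intersection of the preimages in $G$ of the corresponding groups $L'$, for $O\in\mathcal O$, and the groups $K_{O,-1}$, for $O\notin\mathcal O$. None of these lies in $Z$, so $K\not\le Z$ by (1). Thus $K$ maps onto each of the chief factors $L'$. The kernel is always $K\cap Z$, because $L'$ has trivial center.

The group $K/(K\cap Z)\cong A_m^\nu$ therefore acts on the cells, and each simple factor acts as one strip in each $O\in\mathcal O$. Fix a simple factor $H$, and let $S$ be the union of the cells that it moves. The $\nu$ translates of $S$ are disjoint and cover the atoms of all orbits in $\mathcal O$.

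By (F3), the actions of $H$ on the columns of $S$ are equivalent. Group the cells of $S$ by their stabilizers in $H$. This gives $m$ *rows*, each meeting every column of $S$ in one cell. The stabilizer of $S$ normalizes $H$, so it permutes the rows. A row contains $w=\sum_Ow_O\le v$ atoms, and hence $m\ge200w^3$.

**Part 5: Rigid permutations.** By Bertrand's postulate, choose a prime $q$ with $2v<q\le4v$. Suppose a cell $E$ contains $b$ atoms of the orbit $O$. The normal subgroup $\prod_{B\subseteq E}R_B$ of $G^E$ has index dividing $b!\,\iota_O^b$. Since $b,\iota_O\le v$, it contains every element of $G^E$ of $q$-power order.

Let $\gamma\in H$ be any $q$-cycle on the rows, and lift it to an element $g\in K$ of $q$-power order. We correct $g$ using $\prod_BR_B\le G$.

- On the atoms outside $\mathcal O$, and on each cell that it fixes, $g$ acts as an element of this product. We cancel these actions.
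- In each $q$-cycle of cells, choose one cell $E$. The restriction of $g^q$ to $E$ also belongs to the product. We precompose $g$ with its inverse.

The result is an element of $G$ of order $q$ that permutes the rows as $\gamma$ and fixes every point outside those $q$ rows.

Take two such elements whose cycles share exactly one row, which is possible since $m\ge2q$. Use their powers to identify all their rows with the shared one. Both elements then permute rows rigidly. As in the classical arguments of Jordan and Bochert, their commutator $z$ is a rigid 3-cycle. Number the rows so that it acts as $(1\,2\,3)$.

For each $a\ge4$, take a corrected element $g_a$ that avoids rows 1 and 2 and sends row 3 to row $a$. Put $z_3=z$ and $z_a=g_azg_a^{-1}$. Each $z_a$ has order three, is supported on rows $1,2,a$, and agrees with $z$ on row 1. Identify row 1 with row 2 by $z$, and with row $a\ge3$ by $z_a^2$. Then $z_a$ is the rigid cycle $(1\,2\,a)$. These cycles generate $A_m$, which proves item 1.

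**Part 6: The group $D$.** Consider the elements of $G$ that are supported on rows $1,2,3$ and preserve each of them. Let $D$ be the group they induce on row 1. By item 1, any ordered triple of distinct rows gives the same group.

Write $h\in G^S$ as $(a,y)\mapsto(\pi a,e_ay)$. Composing with rigid permutations shows that $e_a\in G^U$. Let $s$ and $s'$ be the rigid cycles $(a\,b\,b')$ and $(\pi a\ \pi b\ \pi b')$. Then $s'^{-1}hsh^{-1}\in R_S$ preserves every row, is supported on three rows, and acts on row $\pi a$ as $e_be_a^{-1}$. So $e_be_a^{-1}\in D$, which proves item 2.

Let $J$ be generated by all elements that are supported on three rows of a translate of $S$ and preserve those rows. This subgroup is normal, and it is trivial on the atoms outside $\mathcal O$. Each generator fixes a cell in every column. It therefore preserves all columns, and hence all cells. Thus $J\le K_{O,i(O)}$ for $O\in\mathcal O$.

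A heavy type occurring in $J$ could then occur only in orbits of $\mathcal O$, and only in layers below $i(O)$. This would contradict the choice of $Z$, so (2) applies. On the other hand, using the triples $(a,m-1,m)$, we can prescribe elements of $D$ independently on the first $m-2$ rows of each translate of $S$. Therefore

$$
|\bar D|^{(m-2)\nu}\le|\bar J|\le\prod_{i=1}^w(8\iota(B_i))^{8m\nu}.
$$

Since $m\ge200$, item 3 follows.

Finally, multiply any $h\in G^S$ on the left by elements of $R_S$. Rigid permutations reduce $\pi$ to the identity or $(1\,2)$. The three-row elements then make $e_1=\dots=e_{m-2}$. Elements of $\prod_BR_B$ reduce this common value, together with $e_{m-1}$ and $e_m$, to fixed coset representatives of $\prod_iR_{B_i}$ in $G^U$. There are at most $w!\prod_i\iota(B_i)$ representatives. This proves item 4. $\square$

**The hierarchy.** Start with the partition into points. While there is a heavy type, take $S$ as above and merge each translate of $S$ into one atom. The number of atoms decreases, so the process ends in case (a).

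Call every set that is an atom at some stage a *node*, and call the final atoms *roots*. Give $S$ and its translates the shape $\mathrm{Set}_m(\tau_1,\dots,\tau_w)$, where $\tau_i$ is the shape of $B_i$. We write $\sigma(B)$ and $\Phi_B$ for the quantities attached to the shape of a node $B$. The shapes of the roots form a wide hierarchy.

Inductively, $R_{B_i}$ contains a copy of $T_{\tau_i}$. These copies and the rigid $A_m$ generate the required wreath product inside $R_S$. Taking the product over the roots gives $T\le G$.

We also have $\iota(B)\le2^{\sigma(B)}$ for every node. This holds for points, and item 4 gives

$$
\log_2\iota(S)\le1+3w^2+3\sum_i\sigma(B_i)\le\sigma(S).
$$

Hence $(8\iota(B))^9\le2^{36\sigma(B)}\le e^{25\sigma(B)}$. At each merge, and at the end, we therefore have respectively

$$
|\bar D|\le\prod_{i=1}^we^{25\sigma(B_i)},\qquad|\bar G|\le\prod_{B\text{ a root}}e^{25\sigma(B)}. \tag{3}
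$$

### A.2 Proof of the Upper Bound

We prove Claim 2, which gives $\mathcal N_T(\varepsilon)\le\Phi(C_p/\varepsilon)$ for all $\varepsilon\le1$. Each orbit of $G$ is a union of orbits of $T$. It thus suffices to bound the normalized $\ell^p$ error on each orbit of $T$. Say that a code has *radius* $\rho$ if aligned inputs with the same code have error at most $\rho$ on each such orbit.

Put

$$
\kappa_0=200,\qquad\kappa_j=\kappa_{j-1}2^{(p+j+5)/10^{j-1}},\qquad r_j=\prod_{i=1}^j(1+2^{-i}).
$$

Both sequences increase, $r_j\le3$, and $\kappa=\sup_j\kappa_j$ is finite and depends only on $p$. We show that a wide shape $\tau$ of nesting depth $j$ has, for each integer $\ell\ge0$, a code of radius $r_j2^{-\ell}$ with at most $\Phi_\tau(\kappa_j2^\ell)$ values. For a coordinate, use $2^\ell$ intervals.

Let $\tau=\mathrm{Set}_m(\tau_1,\dots,\tau_w)$. Concatenation gives row codes of *precision* $\ell$, with radius $r_{j-1}2^{-\ell}$ and at most $a_\ell=\prod_i\Phi_{\tau_i}(\kappa_{j-1}2^\ell)$ values. By Claim 1, $a_{\ell-k}\le2^{-k}a_\ell$. Fix $\ell$, and for $0\le k\le\ell$ put

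$$
\theta_k=2^{-j-(p+1)(k+1)},\qquad u_k=\lceil\theta_km/a_{\ell-k}\rceil .
$$

**The code.** Label the rows in rounds $k=0,\dots,\ell$. In round $k$, group the unlabeled rows by their code of precision $\ell-k$. From each group, taking rows in index order, form as many *packets* of $u_k$ rows as possible. Label the rows in these packets by $k$ and their code. At most $a_{\ell-k}(u_k-1)\le\theta_km$ rows remain. Rows that remain after the last round get the label $*$.

The code of the set is the histogram of the labels, together with the parity of the permutation that stably sorts them. To align an input, first align each labeled row at the precision of its label, leaving the $*$ rows alone. Then sort the rows. If the sorting permutation is odd, also exchange the first two rows. The resulting permutation lies in $T_\tau$.

**Its radius.** Two aligned inputs with the same code have the same label in each position. Treat $*$ as round $\ell+1$, using that all distances are at most one. On each orbit, the $p$th power of the error is at most

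$$
(r_{j-1}2^{-\ell})^p\Big(1+\sum_{k=1}^{\ell+1}\theta_{k-1}2^{kp}\Big)\le(r_{j-1}2^{-\ell})^p(1+2^{-j})\le(r_j2^{-\ell})^p .
$$

**Its size.** Put $a=a_\ell$ and $\Lambda=2^{p+j+1}$. There are at most $2a$ labels other than $*$. Round $k$ creates at most $\Lambda a_{\ell-k}$ packets, so there are at most $b=\lfloor\min(m,2\Lambda a)\rfloor$ packets in all. The number of packets with each label determines the histogram. The number of codes is therefore at most

$$
2\binom{\lfloor2a\rfloor+b}{b}\le\Big(\frac{2e(2a+b)}b\Big)^b\le\Big(1+\frac{16\Lambda a}b\Big)^b\le\Big(1+\frac{16\Lambda a}m\Big)^m .
$$

Some $\tau_i$ has depth $j-1$, so $\sigma(\tau_i)\ge10^{j-1}$. Claim 1 and the definition of $\kappa_j$ then give $16\Lambda a\le\prod_i\Phi_{\tau_i}(\kappa_j2^\ell)$. This completes the induction.

For the whole hierarchy, concatenate the codes of its shapes with $3/\varepsilon\le2^\ell<6/\varepsilon$. Claim 2 follows with $C_p=6\kappa$. $\square$

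### A.3 Proof of the Lower Bound

We construct two independent random inputs that are unlikely to be close under any element of $G$. Fix $t\ge400$, and put

$$
\beta=e^{35}t,\qquad t_B=t\,e^{32/\sigma(B)}.
$$

Each node $B$ will receive positive weights $\omega_B$ on its coordinates and a probability measure $\mathsf P_B$ on $[0,1]^B$. They will be *compatible*: each $g\in G$ carries the weights and measure of $B$ to those of $gB$. Write $|\omega_B|$ for the total weight and $\|\cdot\|_\omega$ for the weighted $\ell^1$ norm. For inputs $x$ on $B$ and $x'$ on a translate $B'$, put

$$
\delta(x,x')=\min_{g\in G,\ gB=B'}\|gx-x'\|_{\omega_{B'}} .
$$

**Claim 4.** *There is a compatible choice such that, for every node $B$ and independent $x,x'\sim\mathsf P_B$,*

$$
\mathbb E\exp\Big(\big(1+\tfrac1{\sigma(B)}\big)|\omega_B|-\beta\,\delta(x,x')\Big)\le\frac1{\Phi_B(t_B)}. \tag{4}
$$

*Proof.* A point gets weight one and the uniform measure. The left side of (4) is then at most $2e^2/\beta\le1/(e^{32}t)$.

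Now let $S=[m]\times U$ be as in Claim 3, and assume (4) for the atoms inside it.

**Part 1: Repeating rows.** Put $s=t\,e^{33/\sigma(S)}$ and $A=\prod_i\Phi_{B_i}(s)$. Since $\sigma(S)\ge10\sigma(B_i)$, Claim 1 gives $\Phi_{B_i}(t_{B_i})\ge e^{28\sigma(B_i)}\Phi_{B_i}(s)$. By (3),

$$
\prod_i\Phi_{B_i}(t_{B_i})\ge20\,|\bar D|\,A. \tag{5}
$$

Let $u=\lceil m/(4A)\rceil$ and $k=\lfloor m/u\rfloor$. If $m\le4A$, then $u=1$, $k=m$ and $20A/k\ge1+A/m$. Otherwise $A\le k\le4A$, and $(20A/k)^k\ge e^A$. In both cases

$$
\frac{(20A)^k}{k!}\ge\Big(1+\frac Am\Big)^m=\Phi_S(s),\qquad\frac mu\le k\Big(1+\frac1A\Big). \tag{6}
$$

Draw rows $z_1,\dots,z_k\in[0,1]^U$ independently from $\bigotimes_i\mathsf P_{B_i}$. Form $x$ by repeating each of them $u$ times and setting the other $m-uk$ rows to zero. Let $\omega_S$ equal $\omega_B/u$ on each atom $B\subseteq S$. These weights are $G^S$-invariant.

Let $\mathsf P_S$ be the law of $x$ after applying a uniformly random element of $G^S$, and transport the weights and measure to the translates of $S$. The random element does not affect $\delta$, so we omit it below.

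Claim 1 gives $A\ge\Phi_{B_i}(400)\ge200\cdot2^{\sigma(B_i)^2}\ge10\sigma(B_i)$. Hence $(1+1/\sigma(S))(1+1/A)\le1+1/\sigma(B_i)$ for every $i$. With (6), this yields

$$
\big(1+\tfrac1{\sigma(S)}\big)|\omega_S|\le k\sum_i\big(1+\tfrac1{\sigma(B_i)}\big)|\omega_{B_i}|. \tag{7}
$$

**Part 2: Only permutations of the $k$ drawn rows matter.** Construct $x'$ independently from rows $z'_1,\dots,z'_k$. Let $\omega$ consist of the weights $\omega_{B_i}$ on $U$. On $[0,1]^U$, define the pseudometric

$$
\Delta(z,z')=\min_{g\in D}\|gz-z'\|_\omega .
$$

Take $h\in G^S$, with $\pi$ and the coset $De$ as in item 2 of Claim 3. By Kantorovich–Rubinstein duality and Birkhoff's theorem, there is a function $f$, 1-Lipschitz for $\Delta$, such that

$$
\sum_{a=1}^k\big(f(ez_a)-f(z'_a)\big)=\min_{\rho\in S_k}\sum_{a=1}^k\Delta(ez_a,z'_{\rho a}).
$$

Write $x_a$ for row $a$ of $x$. Since $e$ fixes the zero row, the zero rows cancel in the next calculation:

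$$
\|hx-x'\|_{\omega_S}\ge\frac1u\sum_{a=1}^m\Delta(ex_a,x'_{\pi a})\ge\frac1u\sum_{a=1}^m\big(f(ex_a)-f(x'_{\pi a})\big)=\min_{\rho\in S_k}\sum_{a=1}^k\Delta(ez_a,z'_{\rho a}).
$$

Let $\Psi$ be the set of permutations of $[k]\times\{B_1,\dots,B_w\}$ of the form

$$
(a,B)\mapsto(\rho a,\ g_aeB),\qquad\rho\in S_k,\quad g_a\in D,\quad e\in G^U.
$$

Then $|\Psi|\le w!\,k!\,|\bar D|^k$. Writing $z_{(a,B)}$ for the restriction of $z_a$ to $B$, we have shown that

$$
\delta(x,x')\ge\min_{\psi\in\Psi}\sum_{(a,B)}\delta\big(z_{(a,B)},z'_{\psi(a,B)}\big). \tag{8}
$$

**Part 3: A union bound.** For fixed $\psi$, the terms of the sum in (8) are independent. By compatibility, each has the distribution appearing in (4) for its atom. Bound the exponential of minus the minimum by the sum over $\Psi$, and apply (7), the induction hypothesis, (5) and (6). The left side of (4) for $S$ is then at most

$$
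\frac{w!\,k!\,|\bar D|^k}{\prod_i\Phi_{B_i}(t_{B_i})^k}\le\frac{w!\,k!}{(20A)^k}\le\frac{w!}{\Phi_S(s)}.
$$

Claim 1 gives $\Phi_S(s)\ge e^{\sigma(S)}\Phi_S(t_S)$, and $e^{\sigma(S)}\ge e^{w^2}\ge w!$. This proves (4). $\square$

To finish, draw $x,x'\in X$ independently from the product of the measures of the roots, and let $\omega$ consist of the weights of the roots. For each $g\in G$,

$$
\|gx-x'\|_\omega\ge\sum_{B\text{ a root}}\delta(x|_B,x'|_{gB}).
$$

The right side depends only on the image of $g$ in $\bar G$. A union bound, (3), (4) and Claim 1 give

$$
\mathbb E\exp\Big(|\omega|-\beta\min_{g\in G}\|gx-x'\|_\omega\Big)\le\frac{|\bar G|}{\prod_B\Phi_B(t_B)}\le\frac1{\Phi(t)}.
$$

The weights are constant on the orbits of $G$, so $\|gx-x'\|_\omega\le|\omega|\,d(gx,x')$ for every $p\ge1$. By Markov's inequality,

$$
\Pr\big(d_G(x,x')\le1/\beta\big)\le1/\Phi(t).
$$

A cover by $N$ sets of $d_G$-diameter at most $1/\beta$ gives a Borel partition into at most $N$ such sets, by taking closures and removing overlaps. Two independent inputs fall in the same part with probability at least $1/N$. Thus $N\ge\Phi(t)$, which is the lower bound with $c=e^{-35}$.

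The inequality $\mathcal N_G\le\mathcal N_T$ holds because $T\le G$. For the last assertion of Theorem 4.1, put $\varepsilon'=C_p\varepsilon/c$. If $\varepsilon'\ge1$, then $\mathcal N_T(\varepsilon')=1$. Otherwise $\varepsilon\le c/400$, and $\mathcal N_T(\varepsilon')\le\Phi(c/\varepsilon)\le\mathcal N_G(\varepsilon)$. $\square$

## Appendix B. Proofs for Section 5

### B.1 Proof of Corollary 5.1

We use a partition estimator and Assouad's method [25].

**Part 1: Upper bound.** Let $\varepsilon\le1$. Take the code of Claim 2 at accuracy $\varepsilon/2$, with $N\le\Phi(2C_p/\varepsilon)$ values. For each value $b$, let $\hat y_b$ be the average of $g_xy$ over the samples with code $b$, or zero if there are none. Predict

$$
\hat F(x)=g_x^{-1}\hat y_{\mathrm{code}(x)}.
$$

Suppose $F$ is $T$-equivariant, and consider a value $b$ of probability $P_b>0$. The mean $\bar y_b=\mathbb E[g_xy\mid\mathrm{code}(x)=b]$ is within $\varepsilon/2$ of $g_xF(x)=F(g_xx)$ for every $x$ with that code.

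Given that $k$ samples have code $b$, we have $\mathbb E\|\hat y_b-\bar y_b\|^2\le2/(k+1)$. Since $k$ is binomial, $\mathbb E[1/(k+1)]\le1/(MP_b)$. The risk is therefore at most $\varepsilon^2/2+4N/M$. By Claim 1,

$$
M_T(\varepsilon)\le9N/\varepsilon^2\le\varepsilon^{-2}\Phi(18C_p/\varepsilon).
$$

**Part 2: Lower bound.** Put $c'=c/648$, let $\varepsilon\le c'/400$, and set $\eta=3\varepsilon$. Choose a maximal set $x_1,\dots,x_N$ with pairwise $d_G$-distances greater than $2\eta$. Then $N\ge\mathcal N_G(4\eta)\ge\Phi(c/(12\varepsilon))$.

Let $y_0$ be a fixed unit vector of the output space. For signs $\xi_1,\dots,\xi_N$, the function

$$
F_\xi(x)=\sum_i\xi_i\big(\eta-d_G(x,x_i)\big)_+\,y_0
$$

is equivariant and 1-Lipschitz. Let $x$ be uniform on the points $x_i$, and let $y\in\{\pm y_0\}$ have conditional mean $F_\xi(x)$.

Changing one sign changes the law of the sample by Kullback–Leibler divergence

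$$
\frac MN\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3\eta^2M}N .
$$

If $M\le N/(6\eta^2)$, Pinsker's inequality bounds the total variation distance by $1/2$. For uniformly random $\xi$, any estimator then gets each sign wrong with probability at least $1/4$. Its average risk is at least $\eta^2/4>\varepsilon^2$. Hence, by Claim 1,

$$
M_G(\varepsilon)\ge N/(54\varepsilon^2)\ge\varepsilon^{-2}\Phi(c'/\varepsilon).
$$

Every $G$-equivariant function is $T$-equivariant, so $M_G\le M_T$. Take $C'_p=18C_p$. The last assertion follows from the two bounds when $C'_p\varepsilon/c'<1$, and from the zero estimator otherwise. $\square$

### B.2 Proof of Corollary 5.2

Suppose the sample complexities are bounded. By Corollary 5.1, the values $\Phi(400)$ for the hierarchies of Theorem 4.1 are bounded. A shape $\tau$ has length at most $\sigma(\tau)$, and Claim 1 gives $\Phi(400)\ge\prod_\tau2^{\sigma(\tau)^2}$, where $\tau$ runs over the shapes of the roots. So these hierarchies have bounded length.

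Conversely, suppose each $G_j$ contains the group of some hierarchy of bounded length. Work from the inner sets outward, and replace each set with $m<200w^3$ by the list of its $mw$ entries. This passes to a subgroup and produces a wide hierarchy. The new length is bounded in terms of the old one, since there is at most one replacement for each original set symbol. The inequality $(1+A/m)^m\le e^A$ bounds $\Phi(t)$ in terms of $t$ and the length. Part 1 of B.1 now bounds the sample complexity.

For the last assertion, pass to a subsequence along which the hierarchies of Theorem 4.1 have the same expression, and each set size is constant or tends to infinity. Then $\Phi$ converges pointwise to the function $\Phi_\infty$ in which each diverging set applies $A\mapsto e^A$.

Say that a function $f$ has class $(k,r)$ if its $k$-fold logarithm is $\Theta(t^r)$ as $t\to\infty$. The classes combine as follows.

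- A coordinate has class $(0,1)$.
- A product of functions with $k=0$ adds their values of $r$.
- Any other product has the lexicographically largest class among its factors.
- A set of constant size $m$ acts on classes like an $m$th power.
- A diverging set increases $k$ by one.

Thus $\Phi_\infty$ has class $(k,r)$ for some integers $k\ge0$ and $r\ge1$. Since the degrees tend to infinity, some set diverges, so $k\ge1$. Corollary 5.1 gives the stated bounds, with the factor $\varepsilon^{-2}$ absorbed into $b$. $\square$
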